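\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,theorem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{lema}{Lemma}
\renewcommand{\thelema}{A.\arabic{lema}}
\theorembodyfont{\rmfamily}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bs}{\boldsymbol}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\xb}{\overline{\x}}
\newcommand{\bmu}{\bs{\mu}}
\newcommand{\bde}{\bs{\delta}}
\newcommand{\bdeh}{\widehat{\bde}}
\newcommand{\Ut}{\widetilde{U}}
\newcommand{\Uh}{\widehat{U}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\toP}{\xrightarrow{P}}
\newcommand{\toD}{\xrightarrow{\mathcal{D}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
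\title{A Short Proof and an Exact Condition for Asymptotic Normality of the
Conditional Error of the Euclidean Distance Discriminant Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The conditional misclassification error of the Euclidean distance discriminant
rule (EDDR) is considered for normal populations whose dimension grows in
proportion to the sample size. Watanabe, Hyodo, Seo and Pavlenko (2014) stated
that this error and its logit are asymptotically normal. We give a short proof
which consists of a conditional variance bound, a scalar identity and a norm
estimate for one Gaussian quadratic form. The argument works under weaker trace
assumptions and shows that normality holds if and only if the largest
eigenvalue of the covariance matrix satisfies an explicit condition. An example
shows that this condition, which is absent from the original statement, does
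not follow from its assumptions. The theorem is thus obtained in every case in
which it is true. Consistency and asymptotic unbiasedness of the estimator of
the expected error are derived in a few lines as well.
\end{abstract}

\section{Introduction}

This paper deals with assigning a $p$-dimensional observation $\x$ to either
$\Pi_1:\Nc_p(\bmu_1,\Sigma)$ or $\Pi_2:\Nc_p(\bmu_2,\Sigma)$, where $\Sigma$ is
positive definite and $\bde=\bmu_1-\bmu_2\neq\bs{0}$. Independent training
samples of sizes $N_1$ and $N_2$ are available. We write $\xb_1,\xb_2$ for their
means and $S$ for the pooled sample covariance matrix, which has $n=N-2$
degrees of freedom, $N=N_1+N_2$.

For $p>n$ the matrix $S$ has no inverse, and a natural substitute for Fisher's
rule compares the Euclidean distances from $\x$ to the two sample means.
Aoshima and Yata (2014) studied such a rule for several high-dimensional
classes, and Ishii (2017) obtained the limit distribution of the classifier
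under strongly spiked covariance matrices. For regularized discriminant rules,
deterministic limits of the conditional error were found by Elkhalil et al.\
(2017).

We follow the setting and notation of Watanabe, Hyodo, Seo and Pavlenko (2014),
cited below as WHSP. The bias-corrected discriminant function is
\[
T(\x)=\|\x-\xb_2\|^2-\|\x-\xb_1\|^2-q\tr S,\qquad q=N_2^{-1}-N_1^{-1},
\]
and the EDDR chooses $\Pi_1$ exactly when $T(\x)>2c$. Throughout, $c$ is
non-random and bounded, and may depend on $n$. The conditional and expected
misclassification errors are
\[
ce(2|1)=\Pr(T(\x)\le 2c\mid \x\in\Pi_1,\ \xb_1,\xb_2,S),\qquad
e(2|1)=\E[ce(2|1)].
\]

These quantities govern the choice of $c$. One may prescribe either the value of
$e(2|1)$ or the probability that $ce(2|1)$ stays below a given bound; see
Anderson (1973) and McLachlan (1977) for the linear rule in fixed dimension.
The second approach requires the distribution of $ce(2|1)$. The main result of
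WHSP, their Theorem 3.1, states that $ce(2|1)$ and its logit are asymptotically
normal in high dimensions. Their proof, the only one known to us, expands two
statistics in the eigenbasis of $\Sigma$, checks four third-order conditions
for an arbitrary linear combination of them, and then applies the
Cram\'er--Wold device and the bivariate delta method.

We linearize first, so that only one quadratic form has to be examined. Its
normality depends only on the ratio of the norm of its matrix to its standard
deviation. The norm is immediate from the definitions, and conditioning bounds
the standard deviation from below. No joint limit theorem is needed, and the
linear coefficients and third moments of the form are never computed. Each step
is reversible, so we obtain a necessary and sufficient condition for normality.
This condition can fail under the assumptions of WHSP, which means that their
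theorem is not valid exactly as printed. We prove its conclusion for all
parameter sequences, among those they allow, for which that conclusion is true.

Section 2 collects the first two moments and treats the expected error.
Section 3 proves the main theorem, and Section 4 gives an example with a
non-normal limit. Section 5 concludes. The one auxiliary lemma is classical and
is proved in the Appendix. All references to WHSP concern the arXiv version.

\section{Approximation of the expected misclassification error}

We first express $ce(2|1)$ through squared norms of normal vectors, whose
moments come from a single formula. Put $a_i=\tr\Sigma^i/p$,
$\Delta_i=\bde'\Sigma^i\bde$, $m=N_1^{-1}+N_2^{-1}$ and $\bdeh=\xb_1-\xb_2$. For
matrices $\|\cdot\|$ is the operator norm, and $\lambda=\|\Sigma\|$. As
$n\to\infty$, we assume the following.

\medskip
(A1): $p/n$ has a limit in $(0,\infty)$, and $N_1/N$ has a limit in $(0,1)$.

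\medskip
(A2): Each of $\Delta_0,\Delta_1,a_1,a_2$ has a limit in $(0,\infty)$.

\medskip
(A3): $\Delta_3=o(n)$ and $a_4=o(n)$.

\medskip\noindent
Define
\[
U=\tfrac12\|\xb_1-\bmu_1\|^2-\tfrac12\|\xb_2-\bmu_1\|^2,\qquad
\Ut=U+\tfrac12 q\tr S,\qquad V=\|\Sigma^{1/2}\bdeh\|^2 .
\]
Then $T(\x)=2\bdeh'(\x-\bmu_1)-2\Ut$. With $\Phi$ and $\phi$ denoting the
standard normal distribution function and density, this gives
\[
ce(2|1)=\Phi(W),\qquad W=(\Ut+c)/\sqrt V .
\]
The means of $\Ut$ and $V$ are $U_0=-\Delta_0/2$ and $V_0=\Delta_1+mpa_2$, and we
set
\[
w_0=(U_0+c)/\sqrt{V_0},\qquad e_0=\Phi(w_0).
\]
By (A1) and (A2), $V_0$ has a positive finite limit and $w_0$ is bounded.

For jointly normal vectors $\y_1,\y_2$ with means $\bs\nu_1,\bs\nu_2$ and
cross-covariance matrix $C$, the usual formula for normal fourth moments gives
\begin{equation}\label{cov}
\Cov[\|\y_1\|^2,\|\y_2\|^2]=4\bs\nu_1'C\bs\nu_2+2\tr CC' .
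\end{equation}
In particular,
\begin{align*}
H_U&=\Var[U]=\Delta_1/N_2+\tfrac12(N_1^{-2}+N_2^{-2})pa_2,\\
H_{UV}&=\Cov[U,V]=-2\Delta_2/N_2-mqpa_3,\\
H_V&=\Var[V]=4m\Delta_3+2m^2pa_4,
\end{align*}
so that $H_U=O(n^{-1})$ and $H_V\to0$. Moreover, $n\tr S$ is distributed as the
sum of the squared norms of $n$ independent $\Nc_p(\bs0,\Sigma)$ vectors, whence
$\Var[\tr S]=2pa_2/n=O(1)$. Since $q=O(n^{-1})$, Chebyshev's inequality now
yields the next lemma.

\begin{lem}\label{basic}
If {\rm (A1)--(A3)} hold, then
\begin{gather*}
U-\E[U]=O_p(n^{-1/2}),\qquad \Ut-U_0=U-\E[U]+O_p(n^{-1}),\\
V-V_0\toP0,\qquad W-w_0\toP0 .
\end{gather*}
\end{lem}

This already suffices for Theorem 2.1 of WHSP, which we record although
Section 3 does not use it. Their estimator of $e(2|1)$ is
$\hat e=\Phi((\Uh_0+c)\Vh_0^{-1/2})$, where
\[
\Uh_0=-\tfrac12(\|\bdeh\|^2-m\tr S),\qquad \Vh_0=\bdeh'S\bdeh .
\]
Their definition of $\Vh_0$ subtracts and then adds the same multiple of an
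estimator of $a_2$, so that estimator need not be studied.

\begin{thm}
If {\rm (A1)--(A3)} hold, then $\hat e-e(2|1)\toP0$ and
$\E[\hat e]-e(2|1)\to0$.
\end{thm}
\noindent{\bf (Proof)}
Recall that $S$ and $\bdeh$ are independent. We have $\E[\Uh_0]=U_0$ and, by
(\ref{cov}), $\Var[2\Uh_0]=4m\Delta_1+2m^2pa_2(1+n^{-1})\to0$. Given $\bdeh$, the
ratio $n\Vh_0/V$ has the $\chi^2_n$ distribution, so $\Vh_0/V\toP1$. By Lemma
\ref{basic}, both $\hat e-e_0$ and $ce(2|1)-e_0$ tend to zero in probability.
They are bounded, so their means tend to zero too. \hfill$\square$

\section{Limit distribution of the conditional misclassification error}

In this section we determine when $ce(2|1)$ is asymptotically normal. For this
problem WHSP strengthen (A3) to

\medskip
(B3): $\Delta_i=o(n)$ for $2\le i\le5$, and $a_i=o(n)$ for $3\le i\le6$.

\medskip\noindent
We keep the weaker assumption (A3). As in WHSP, let
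$\tau^2=\nabla'\Theta\nabla$, where
\[
\Theta=n\begin{pmatrix}H_U&H_{UV}\\H_{UV}&H_V\end{pmatrix},\qquad
\nabla=\frac{\phi(w_0)}{\sqrt{V_0}}\begin{pmatrix}1\\-k\end{pmatrix},\qquad
k=\frac{U_0+c}{2V_0}.
\]

\begin{thm}\label{main}
Assume {\rm (A1)--(A3)}, and put
\[
\ell(2|1)=\log\frac{ce(2|1)}{1-ce(2|1)},\qquad
\ell_0=\log\frac{e_0}{1-e_0},\qquad
\tau_\ell=\frac{\tau}{e_0(1-e_0)} .
\]
Then each of the statements
\begin{align*}
{\rm (i)}\quad&\sqrt n\,\{ce(2|1)-e_0\}/\tau\toD\Nc(0,1),\\
{\rm (ii)}\quad&\sqrt n\,\{\ell(2|1)-\ell_0\}/\tau_\ell\toD\Nc(0,1)
\end{align*}
is equivalent to
\begin{equation}\label{C}
\frac{(U_0+c)\lambda^2}{\sqrt n\,\tau}\to0 .
\end{equation}
Furthermore $\liminf\tau>0$, so both statements hold whenever
$\lambda=o(n^{1/4})$.
\end{thm}
\noindent{\bf (Proof)}
Consider the centered statistic
\[
L=U-\E[U]-k(V-V_0),\qquad \sigma^2=\Var[L].
\]
By definition, $\tau/\sqrt n=\phi(w_0)\sigma/\sqrt{V_0}$.

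\medskip\noindent
{\it Step 1: the variance.}
The grand mean $\xb=(N_1\xb_1+N_2\xb_2)/N$ has covariance matrix $\Sigma/N$ and
is independent of $\bdeh$, and each $\xb_g-\xb$ is a multiple of $\bdeh$. Since
$U=\bdeh'\{(\xb_1+\xb_2)/2-\bmu_1\}$, the statistic $L$ is $\bdeh'\xb$ plus a
function of $\bdeh$. Hence
\begin{equation}\label{low}
\sigma^2\ge\E\bigl[\Var[L\mid\bdeh]\bigr]=\E[V]/N=V_0/N .
\end{equation}
Thus $n^{-1/2}=O(\sigma)$ and $\liminf\tau>0$.

\medskip\noindent
{\it Step 2: reduction to $L$.}
From $U_0+c=w_0\sqrt{V_0}$ and $w_0=2k\sqrt{V_0}$ we get the identity
\[
\sqrt V\,(W-w_0)=\Ut-U_0-\frac{2\sqrt{V_0}}{\sqrt V+\sqrt{V_0}}\,k(V-V_0).
\]
By Lemma \ref{basic} and Step 1, the fraction tends to $1$ in probability,
$\Ut-U_0=U-\E[U]+o_p(\sigma)$, and $k(V-V_0)=U-\E[U]-L=O_p(\sigma)$. The right
side is therefore $L+o_p(\sigma)$. Let $G$ be any function on $\mathbb R$ with a
positive continuous derivative. Since $w_0$ is bounded, $W-w_0\toP0$ and
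$V/V_0\toP1$, the mean value theorem gives
\begin{equation}\label{lin}
\frac{G(W)-G(w_0)}{G'(w_0)\,\sigma/\sqrt{V_0}}=\frac L\sigma+o_p(1).
\end{equation}
For $G=\Phi$ and $G=\log\{\Phi/(1-\Phi)\}$, the left side is the statistic in (i)
and (ii), respectively. So each of (i) and (ii) is equivalent to
$L/\sigma\toD\Nc(0,1)$.

\medskip\noindent
{\it Step 3: the norm.}
Write $\xb_g=\bmu_g+N_g^{-1/2}\Sigma^{1/2}\z_g$, where
$\z=(\z_1',\z_2')'\sim\Nc_{2p}(\bs0,I_{2p})$. Then $U$ and $V$ are polynomials of
degree two in $\z$, with quadratic parts
\[
\z'A_U\z=\frac{\z_1'\Sigma\z_1}{2N_1}-\frac{\z_2'\Sigma\z_2}{2N_2},\qquad
\z'A_V\z=\bigl\|\Sigma(N_1^{-1/2}\z_1-N_2^{-1/2}\z_2)\bigr\|^2 .
\]
The symmetric matrices so defined satisfy $\|A_U\|\le m\lambda$ and
$\|A_V\|=m\lambda^2$. By (A3), $\lambda^4\le pa_4=o(n^2)$, so
$m\lambda=o(n^{-1/2})=o(\sigma)$. The triangle inequality then gives, for the
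matrix of $L$,
\[
\|A_U-kA_V\|/\sigma=|k|m\lambda^2/\sigma+o(1).
\]
By Lemma \ref{clt} (see Appendix), $L/\sigma\toD\Nc(0,1)$ if and only if this
quantity tends to zero. That is condition (\ref{C}), because $V_0$, $nm$ and
$\sqrt n\,\sigma/\tau$ are bounded away from $0$ and $\infty$. \hfill$\square$

\begin{remark}
WHSP write (i) as $ce(2|1)\toD\Nc(e_0,\tau^2)$, and (ii) likewise. The factor
$\sqrt n$, which appears in their Lemmas 3.1 and A.4, must be understood there,
since $ce(2|1)-e_0\toP0$. Also, the denominator $e_0(1-e_0)$ in their formula
for $\tau_\ell^2$ should be squared, as (\ref{lin}) shows.
\end{remark}

\begin{remark}
Since $\lambda^i\le pa_i$, we have $\lambda=o(n^{1/4})$ as soon as $a_i$ is
bounded for some $i\ge5$. This covers the assumption (B$'$3) under which WHSP
estimate their cut-off points, as well as the covariance models of their
simulations.

The same rate is implicit in their proof. Their display (3.2), taken with both
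weights equal to one, asserts that $\sum_j\omega_j^3\to0$, where
$\omega_j=\sqrt n\,(m\lambda_j^2-q\lambda_j/2)$ and the $\lambda_j$ are the
eigenvalues of $\Sigma$. As $|q|\le m$,
\[
\omega_j\ge\sqrt n\,m(\lambda_j^2-\lambda_j/2)\ge-\sqrt n\,m/16 .
\]
The negative cubes therefore sum to $O(n^{-1/2})$. The assertion then forces
$\max_j\omega_j\to0$, and hence $\lambda=o(n^{1/4})$.
\end{remark}

\section{Study of a spiked covariance matrix}

We now show that (\ref{C}) does not follow from (A1), (A2) and (B3), even if
$\Theta$ converges to a positive definite matrix. Take
\begin{gather*}
N_1=N_2=N/2,\qquad p=N,\qquad c=0,\\
\Sigma=\diag(N^{1/4},1,\dots,1),\qquad \bde=(0,1,0,\dots,0)' .
\end{gather*}
Then $\Delta_i=1$ and $a_i=(N-1+N^{i/4})/N$, so (A1), (A2) and (B3) hold. The
formulas of Section 2 give
\[
V_0\to5,\qquad k\to-\frac1{20},\qquad
\Theta\to\begin{pmatrix}6&-4\\-4&80\end{pmatrix},\qquad
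n\sigma^2\to\frac{145}{25}.
\]
Thus $\tau$ has a positive finite limit, while
$(U_0+c)\lambda^2/\sqrt n\to-1/2$. By Theorem \ref{main}, both (i) and (ii) fail.

The actual limit is easily found, because the $p$ coordinates contribute
independently to $L$. The first coordinate contributes $O_p(N^{-3/4})$ to
$U-\E[U]$ and $4N^{-1/2}(\xi_1^2-1)$ to $V-V_0$, where $\xi_1\sim\Nc(0,1)$. Its
share of $\sqrt n\,L$ is therefore $(\xi_1^2-1)/5+o_p(1)$. The share of the other
coordinates has variance tending to $6-8/20+48/400=143/25$ and a matrix of norm
$O(n^{-1/2})$, so it is asymptotically normal by Lemma \ref{clt}. By
(\ref{lin}), the statistics in (i) and (ii) both converge in distribution to
\[
\frac{\xi_1^2-1+\sqrt{143}\,\xi_2}{\sqrt{145}},
\]
with $\xi_1,\xi_2$ independent and standard normal. This law has mean zero and a
non-zero third moment. By the convergence of types theorem, no other
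non-random centering and scaling can produce a non-degenerate normal limit.

\section{Conclusion}

Under (A1)--(A3), the fluctuations of the conditional error of the EDDR and of
its logit are those of the single Gaussian polynomial $L$. Their asymptotic
normality is therefore decided by comparing one matrix norm with one standard
deviation. This gives a short proof of the main theorem of WHSP, dispenses with
the part of (B3) that goes beyond (A3), and identifies (\ref{C}) as the exact
range of validity. Like the original theorem, the result concerns non-random
cut-off points; no claim is made here about those estimated from the data.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The following criterion and its proof by cumulants are classical. For the role
of the fourth cumulant in a much wider setting see Nualart and Peccati (2005),
and for limits of the kind met in Section 4 see Nourdin and Poly (2012).

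\begin{lema}[Normal convergence of Gaussian quadratic forms]\label{clt}
Consider a sequence of variables $F=\bs b'\z+\z'A\z-\tr A$ with variances
$\sigma^2>0$. Here $\z$ is a standard normal vector whose dimension may vary,
$\bs b$ is a non-random vector and $A$ is a non-random symmetric matrix. Then
$F/\sigma\toD\Nc(0,1)$ if and only if $\rho=\|A\|/\sigma\to0$.
\end{lema}
\noindent{\bf (Proof)}
After scaling $F$ and rotating $\z$, we may assume that
\[
F=\sum_j\{b_jz_j+\alpha_j(z_j^2-1)\},\qquad
\sigma^2=\sum_j(b_j^2+2\alpha_j^2)=1 .
\]
Then $\rho=\max_j|\alpha_j|\le2^{-1/2}$. For $|t|\le1/2$, completing the square
gives
\begin{align}
\log\E[e^{tF}]
&=\sum_j\Bigl\{\frac{b_j^2t^2}{2(1-2\alpha_jt)}-\alpha_jt
-\frac12\log(1-2\alpha_jt)\Bigr\}\nonumber\\
&=\frac{t^2}2\sum_{r\ge0}\sum_j(2\alpha_jt)^r
\Bigl(b_j^2+\frac{4\alpha_j^2}{r+2}\Bigr).\label{series}
\end{align}
The inner sum equals $1$ for $r=0$, and its modulus is at most $(2\rho|t|)^r$ for
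every $r$. Hence
\begin{equation}\label{bound}
\Bigl|\log\E[e^{tF}]-\frac{t^2}2\Bigr|\le\frac{\rho|t|^3}{1-2\rho|t|},
\qquad |t|\le\frac12 .
\end{equation}
If $\rho\to0$, the moment generating functions converge to $e^{t^2/2}$ on a
neighborhood of zero, which implies $F\toD\Nc(0,1)$ (Curtiss (1942)).

Conversely, let $F\toD\Nc(0,1)$. By (\ref{bound}), $\E[e^{\pm F/2}]$ is bounded,
so $F^4$ is uniformly integrable and $\E[F^4]\to3$. The term $r=2$ of
(\ref{series}) gives the fourth cumulant
\[
\E[F^4]-3=48\sum_j\alpha_j^2(b_j^2+\alpha_j^2)\ge48\rho^4 ,
\]
and so $\rho\to0$. \hfill$\square$

\end{document}
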